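# A Short Convergence Proof for Locally Differentially Private Decentralized Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Wang (2024) introduced a locally differentially private algorithm for decentralized stochastic bilevel optimization and stated convergence rates for strongly convex, convex and nonconvex objectives. Their argument uses twenty-one lemmas. We give a self-contained proof with four lemmas, in which all three rates follow from one error inequality. It covers their entire parameter range and removes several of their conditions.

One correction to the statement is unavoidable. The algorithm reuses old samples, and the original proof treats the iterates as independent of them. We show that under bounded variance alone the algorithm can diverge. We therefore state a weakened form of the sampling estimate used in that proof as a hypothesis, and prove that it holds for uniformly smooth losses under a fourth-moment condition.

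## 1. Introduction

Hyperparameter tuning and meta-learning require minimizing a function that depends on the solution of a second minimization problem. When the data are spread over $m$ agents, this leads to decentralized stochastic bilevel optimization (DSBO):

$$
\min_{x\in\mathbb R^p}F(x)=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^q}g(x,y). \tag{1}
$$

Here $f=\frac1m\sum_i f_i$ and $g=\frac1m\sum_i g_i$. Agent $i$ knows $f_i(x,y)=\mathbb E\,h(x,y;\varphi_i)$ and $g_i(x,y)=\mathbb E\,l(x,y;\xi_i)$ only through private samples.

Chen and Wang (2024), henceforth CW, proposed a single-loop algorithm for (1) that masks every message with Laplace noise. Their main theorem, CW Theorem 4.1, gives its convergence rates. The proof occupies their equations (13)–(168). It adds five coupled error recursions, solves the sum, and substitutes the result back into each recursion. (All references to statements and equations of CW are to the submitted manuscript, which we have not compared with the proceedings version.)

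### 1.1. Contributions

1. We reduce the analysis to one inequality. Let $D_t$ be the total mean-square error from disagreement, sampling and the inexact inner variables. Let $\alpha_t,\beta_t,\gamma_t$ be the three stepsizes. Then
$$
D_t\preceq t^{-\nu}+\gamma_t^2\,\mathbb E\|\bar x_t-x^*\|^2+(\alpha_t/\beta_t)^2\,\mathbb E\|\nabla F(\bar x_t)\|^2,
$$
where $\nu$ is defined in (5) and $\preceq$ compares polynomially weighted sums or maxima. The last two coefficients tend to zero, which lets the usual one-step estimates for gradient descent absorb those terms. No joint Lyapunov function or restriction on the initial stepsizes is needed.

2. We obtain every rate of CW Theorem 4.1 under fewer conditions on the exponents (Table 1).

3. We show that CW's printed assumptions do not suffice (Proposition 4.3), and we prove the missing sampling estimate for uniformly smooth losses (Lemma B.1).

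*Table 1. Comparison of the two analyses. Conditions are those beyond Assumption 3.1. The exponents $\nu,\nu_1$ are defined in (5).*

| | CW | This paper |
|---|---|---|
| Lemmas used for convergence | 21 | 4 |
| Strongly convex | 4 conditions; rate $T^{-\beta_1}$ | no condition; rate $T^{-\nu_1}$, with $\nu_1\ge\beta_1$ |
| Convex | 8 conditions | $\varsigma_x>1/2$ and $\nu>2-2v_x$; same rate |
| Nonconvex | 8 conditions | $\varsigma_x>1/2$ and $\nu>1-v_x$; same rate |
| Sampling error at the iterates | order $1/t$, used without proof | order $t^{-v_z}$ suffices; proved under Assumption 2.4 |

### 1.2. Related Work

#### 1.2.1. Bilevel Optimization

The regularity facts in Lemma A.2 are standard (Ghadimi & Wang, 2018). The three-variable single-loop scheme is due to Dagréou et al. (2022). Dong et al. (2023) analyze a deterministic decentralized version, with gradient tracking and a projection, through a nine-term Lyapunov function. Kong et al. (2024) treat a stochastic version with fresh samples. They also replace Lipschitz continuity of $f_i$ by a bound on $\nabla_yf_i$, as we do. These results concern other algorithms and do not include privacy noise.

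#### 1.2.2. Differential Privacy

Kornowski (2024) and Lowy and Liu (2025) study private bilevel optimization in the centralized setting. For the algorithm considered here, we know of no analysis other than that of CW.

#### 1.2.3. Proof Techniques

Subtracting an averaged noise sequence from the iterates is a known device in stochastic approximation (Tsitsiklis, 1994; Bravo & Cominetti, 2024; Chandak, 2026). The closest use to ours is by Chandak (2025), for two contractive time scales.

Chaining weighted norms of error sequences is the small-gain method, which Nedić et al. (2017) use with geometric weights. Lemma A.1 is a version with polynomial weights, and its max form is essentially the lemma of Chung (1954). Lemma B.1 adapts the usual covering argument for empirical gradients (see, e.g., Mei et al., 2018) to unbounded iterates.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm. A bar denotes the average over agents, and bold type denotes stacking. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide deterministic constants independent of time. "Large $t$" means beyond a deterministic threshold. Time starts at $1$, so our $t$ is CW's $t+1$.

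## 2. Preliminaries

### 2.1. Hypergradient Estimation

For a state $s=(x,y,z)\in\mathbb R^d$, where $d=p+2q$, and a sample $\omega=(\varphi,\xi)$, put

$$
\Phi(s;\omega)=\big(\nabla_xh-\nabla^2_{xy}l\,z,\ \ \nabla_yl,\ \ \nabla^2_{yy}l\,z-\nabla_yh\big). \tag{2}
$$

Superscripts $x,y,z$ denote the three blocks of a vector. Let $\Phi_i$ be (2) with $f_i,g_i$ in place of $h,l$, and define

$$
z^*(x)=\big[(\nabla^2_{yy}g)^{-1}\nabla_yf\big](x,y^*(x)),\qquad s^*(x)=(x,y^*(x),z^*(x)).
$$

At $s^*(x)$, the average of the fields $\Phi_i$ is $(\nabla F(x),0,0)$; see Lemma A.2.

### 2.2. Assumptions

**Assumption 2.1.** The coupling matrix $W=(w_{ij})$ is symmetric, $W\mathbf 1=0$, and $\varrho:=\|I+W-\mathbf 1\mathbf 1^T/m\|<1$.

**Assumption 2.2.** The maps $\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz, $\nabla_yf_i$ is bounded, and $g_i$ is $\mu$-strongly convex in $y$. The value $F^*=\inf F$ is finite. If $F$ is convex, it is attained at a point $x^*$.

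**Assumption 2.3.** Each agent's samples $\omega_{i,1},\omega_{i,2},\dots$ are i.i.d. The derivatives $\nabla h,\nabla l,\nabla^2l$ are unbiased, with variances bounded uniformly in $(x,y)$. The initial states have finite second moments.

These assumptions ask no more than CW state or use implicitly. Two differences remove inconsistencies:

* CW place the eigenvalues of $I+W$ below $1$, which contradicts $W\mathbf 1=0$. Their proof uses that condition for $-W$, and in this form it implies Assumption 2.1.
* CW take $f_i$ to be Lipschitz. Then $F$ is Lipschitz and cannot be strongly convex. Bounding only $\nabla_yf_i$ makes the strongly convex case nonempty.

The next assumption serves only to control the reuse of samples. Its Lipschitz condition is the first half of CW Assumption 4.4, which they impose for privacy.

**Assumption 2.4.** The maps $\nabla h,\nabla l,\nabla^2l$ are Lipschitz in $(x,y)$, uniformly in the sample. The initial states and the vectors $\Phi(0;\omega_{i,1})$ have finite fourth moments.

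### 2.3. Local Differential Privacy

Following CW, fix the initial state of agent $i$ and the messages it receives. The agent is *$\epsilon_i$-locally differentially private* up to time $T$ if replacing one of its samples changes the probability of any event about its first $T$ outgoing messages by a factor of at most $\exp(\epsilon_i)$.

## 3. The Algorithm

Agent $i$ holds $s_{i,t}=(x_{i,t},y_{i,t},z_{i,t})$ and sends $s_{i,t}+(\chi_{i,t},\zeta_{i,t},\vartheta_{i,t})$ to its neighbors. It uses the empirical field $\Phi_{i,t}=\frac1t\sum_{k\le t}\Phi(\cdot\,;\omega_{i,k})$. CW's Algorithm 2, including its subroutine, is

$$
s_{i,t+1}=s_{i,t}+\sum_jw_{ij}s_{j,t}-\Lambda_t\Phi_{i,t}(s_{i,t})+n_{i,t},\qquad n_{i,t}=\sum_{j\ne i}w_{ij}(\chi_{j,t},\zeta_{j,t},\vartheta_{j,t}), \tag{3}
$$

where $\Lambda_t=\operatorname{diag}(\alpha_tI_p,\beta_tI_q,\gamma_tI_q)$.

**Assumption 3.1.** The stepsizes $\alpha_t,\beta_t,\gamma_t$ are positive multiples of $t^{-v_x},t^{-v_y},t^{-v_z}$, with $0<v_z<v_y<v_x<1$. All noise coordinates are centered Laplace variables, independent of one another and of the samples and initial states. The coordinates of $\chi_{i,t}$ have standard deviation $\sigma_{i,x}t^{-\varsigma_{i,x}}$, where $\sigma_{i,x}>0$ and $0<\varsigma_{i,x}<v_x$. The same holds for $\zeta_{i,t}$ and $\vartheta_{i,t}$, with $y$ and $z$ in place of $x$.

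The sampling error is $e_{i,t}=\Phi_{i,t}(s_{i,t})-\Phi_i(s_{i,t})$. The only property of it that we need is

$$
\mathbb E\|e_{i,t}\|^2\lesssim\gamma_t\big(1+\mathbb E\|z_{i,t}\|^2\big)+\gamma_t^2\,\mathbb E\|s_{i,t}\|^2. \tag{4}
$$

CW apply the variance bound for a fixed point directly at the iterates, for example in their (48), (54) and (64). This amounts to assuming $\mathbb E\|e_{i,t}\|^2\lesssim(1+\mathbb E\|z_{i,t}\|^2)/t$, which is stronger than (4). It does not follow from Assumption 2.3, because $s_{i,t}$ depends on the samples in $\Phi_{i,t}$.

## 4. Main Results

### 4.1. Convergence Rate of the Algorithm

Let $\varsigma_x=\min_i\varsigma_{i,x}$, and define $\varsigma_y,\varsigma_z$ likewise. Put

$$
\begin{aligned}
\nu&=\min\{2\varsigma_x-v_y,\ 2\varsigma_y-v_y,\ 2\varsigma_z-v_z\},\\
\nu_1&=\min\{2\varsigma_x-v_x,\ 2\varsigma_y-v_y,\ 2\varsigma_z-v_z\}.
\end{aligned}\tag{5}
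$$

Then $\nu_1\le\nu<v_z$. In particular, $\gamma_t\lesssim t^{-\nu}$.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 and 3.1 hold. Suppose that (4) holds, as it does under Assumption 2.4. Then for every agent $i$:*

*(1) If $F$ is strongly convex, then $\mathbb E\|x_{i,T}-x^*\|^2=O(T^{-\nu_1})$.*

*(2) If $F$ is convex, $\varsigma_x>\frac12$ and $\nu>2-2v_x$, then*
$$\frac1T\sum_{t\le T}\mathbb E[F(x_{i,t})-F^*]=O(T^{-(1-v_x)}).$$

*(3) If $\varsigma_x>\frac12$ and $\nu>1-v_x$, then, without any convexity of $F$,*
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla F(x_{i,t})\|^2=O(T^{-(1-v_x)}).$$

**Corollary 4.2.** *In the setting of Theorem 4.1, all three conclusions of CW Theorem 4.1 hold for all the exponents allowed there.*

*Proof.* CW's exponent in part (1) is the minimum of $\nu_1$, $2\varsigma_x-2v_z$, $2\varsigma_y-2v_z$ and $2-2v_y$, so it is at most $\nu_1$. Put $c=2-2v_x$ in part (2) and $c=1-v_x$ in part (3). Their conditions include

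$$
\varsigma_x>\tfrac12,\quad 2\varsigma_z>v_y,\quad 2\varsigma_x>2v_z+c,\quad 2\varsigma_y>v_y+c,\quad 2\varsigma_z>v_z+c.
$$

Since $2v_z>2\varsigma_z>v_y$, these give $\nu>c$. ∎

Condition (4) is absent from the printed statement of CW Theorem 4.1. It cannot be dropped.

**Proposition 4.3.** *For any stepsizes and noises as in Assumption 3.1 with $\alpha_1\le\frac12$, there is a two-agent problem with $F(x)=\sqrt{1+\|x\|^2}$ that satisfies Assumption 2.1 above and CW Assumptions 2.2 and 2.3, and in which $\|x_{1,t}\|\to\infty$ with positive probability. Conclusions (2) and (3) both fail for it.*

### 4.2. Differential Privacy Analysis

The lemma on sequences used for convergence also shortens CW's argument for a finite privacy budget.

**Proposition 4.4.** *Let $m\ge2$, and let Assumptions 2.1 and 3.1 and the Lipschitz condition of Assumption 2.4 hold. Fix agent $i$'s initial state and incoming messages. Suppose that $\|z_{i,t}\|\le c$ and $\|\Phi(s_{i,t};\omega)\|\le c$ for all $t$, all $\omega$ and all sample streams. Then its privacy budget stays bounded as $T\to\infty$.*

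The constant $c$ plays the role of CW's $c_z,c_{h0},c_{l0}$. As in their result, the budget depends on this bound.

## Outline

Appendix A contains two elementary lemmas. Appendix B derives (4) from Assumption 2.4. Appendix C proves the error inequality, and Appendix D deduces Theorem 4.1. Appendices E and F prove the two propositions and are not needed for the theorem.

## A. Notations and Auxiliary Lemmas

### A.1. Additional Notations

For a nonnegative real sequence $a$, let $[a]_{\theta,T}$ denote either $\sum_{t\le T}t^\theta a_t$ (the *sum form*) or $\max_{t\le T}t^\theta a_t$ (the *max form*). Write $a_t\preceq b_t$ if for every real $\theta$ there is a constant $C_\theta$ such that

$$
[a]_{\theta,T}\le C_\theta\big(1+[b]_{\theta,T}\big)\quad\text{for all }T.
$$

Statements hold in both forms unless one is specified. The relation is transitive and follows from $a_t\lesssim b_t$. Such relations may be added, and may be multiplied by a power of $t$. In the max form, $a_t\preceq t^{-c}$ implies $a_t=O(t^{-c})$, by taking $\theta=c$.

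### A.2. Auxiliary Lemmas

**Lemma A.1.** *All sequences below are nonnegative.*

*(a) Let $\rho_t=ct^{-v}$, with $c>0$ and $0\le v<1$. Suppose that for large $t$ we have $\rho_t\le1$ and*
$$a_{t+1}\le(1-\rho_t)a_t+C\rho_tb_t.$$
*Then $a_t\preceq b_t$. If $a_t,b_t$ are instead square-integrable random variables, then $\mathbb Ea_t^2\preceq\mathbb Eb_t^2$.*

*(b) If $a_t\preceq b_t+o(1)a_t$, then $a_t\preceq b_t$.*

*(c) Let $M_T$ be nondecreasing, with $M_T\ge\sum_{t\le T}a_t$. If $\sum_t\pi_t<\infty$ and*
$$M_T\lesssim1+\sum_{t\le T}\big(\pi_tM_t+o(1)a_t\big),$$
*then $M_T$ is bounded.*

*Proof.* (a) For every $\theta$ we have $(1+1/t)^\theta=1+o(\rho_t)$. Hence, for large $t$,

$$
(t+1)^\theta a_{t+1}\le(1-\rho_t/2)\,t^\theta a_t+2C\rho_t\,t^\theta b_t.
$$

The right side is a convex combination of $t^\theta a_t$ and $4Ct^\theta b_t$, so induction gives the max form. For the sum form, replace $\theta$ by $\theta+v$ and telescope:

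$$
\frac c2\sum_{t=t_0}^Tt^\theta a_t\le t_0^{\theta+v}a_{t_0}+2Cc\sum_{t=t_0}^Tt^\theta b_t.
$$

In the random case, convexity gives $a_{t+1}^2\le(1-\rho_t)a_t^2+C^2\rho_tb_t^2$. Take expectations and apply the deterministic case.

(b) For $t_0$ large, the indices $t\ge t_0$ contribute at most $\frac12[a]_{\theta,T}$ to $C_\theta[o(1)a]_{\theta,T}$. The other indices contribute at most a constant. Move the half to the left side.

(c) In the same way, the indices $t\ge t_0$ contribute at most $M_T/2$ to the right side, including its implied constant. ∎

**Lemma A.2.** *Under Assumption 2.2, $z^*$ is bounded, $s^*$ and $\nabla F$ are Lipschitz, and*

$$
\|\Phi_i(s)-\Phi_i(s')\|\lesssim(1+\|z'\|)\|s-s'\|,\qquad \frac1m\sum_i\Phi_i(s^*(x))=(\nabla F(x),0,0). \tag{6}
$$

*Under Assumption 2.4, the inequality also holds for $\Phi(\cdot\,;\omega)$, uniformly in $\omega$.*

*Proof.* The Hessian blocks in (2) are bounded and Lipschitz. Both versions of the inequality therefore follow from $Hz-H'z'=H(z-z')+(H-H')z'$.

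Apply the implicit function theorem to $\nabla_yg(x,y^*(x))=0$. It shows that $y^*$ has the bounded Jacobian $-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g$, and the chain rule then gives the identity in (6). The map $z^*$ is a product of bounded Lipschitz maps, so it is bounded and Lipschitz. Now (6) shows that $\nabla F$ is Lipschitz. ∎

## B. Empirical Functions at the Iterates

The idea is to cover a ball so large that a crude growth bound keeps the iterate inside it. The logarithm of its radius is of order $t\gamma_t$, so the covering costs only $\gamma_t$ in mean square.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. The average of $t$ i.i.d. centered real variables, bounded in absolute value by $B$ and with variance at most $\sigma^2$, exceeds $\sigma\sqrt{2\tau/t}+B\tau/t$ in absolute value with probability at most $2\exp(-\tau)$.

**Lemma B.1.** *Assumptions 2.1–2.4 and 3.1 imply (4).*

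*Proof.* Lemma A.2 with $s'=0$ gives $\|\Phi(s;\omega)-\Phi(0;\omega)\|\lesssim\|s\|$. Since $\|I+W\|\le1$, recursion (3) yields

$$\|\boldsymbol s_{t+1}\|_{L^4}\le(1+C\gamma_t)\|\boldsymbol s_t\|_{L^4}+C.$$

Hence $\|\boldsymbol s_t\|_{L^4}\le\exp(C_0b)$ for a constant $C_0>0$, where $b=t^{1-v_z}$.

Put $N(s)=(\Phi_{i,t}-\Phi_i)(s)-(\Phi_{i,t}-\Phi_i)(0)$. The subtracted term has mean square $O(1/t)$, so it suffices to bound $N(s_{i,t})$. For fixed $s$, the vector $N(s)$ is an average of $t$ i.i.d. centered vectors with norm $O(\|s\|)$ and variance $O(1+\|z\|^2)$.

Let $K=5C_0+2$ and $R=\exp(Kb)$. The ball $\|s\|\le R$ has an $R^{-2}$-net with at most $(3R^3)^d$ points. Apply Bernstein's inequality to each coordinate at each net point, with $\tau=(3d+1)Kb$, so that $\tau/t\lesssim\gamma_t$. Outside an event of probability $O(1/R)$, all net points satisfy

$$
\|N(s)\|\lesssim\sqrt{\gamma_t}\,(1+\|z\|)+\gamma_t\|s\|.
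$$

This bound extends to the whole ball, because $N$ is $O(R)$-Lipschitz there and $1/R\lesssim\sqrt{\gamma_t}$. By Markov's inequality it therefore holds at $s=s_{i,t}$ outside an event $\mathcal B$ of probability $O(\exp(C_0b)/R)$.

On $\mathcal B$, use $\|N(s)\|\lesssim\|s\|$ and Cauchy–Schwarz:

$$
\mathbb E\big[\|N(s_{i,t})\|^2\,1_{\mathcal B}\big]\lesssim\exp(2C_0b)\,\mathbb P(\mathcal B)^{1/2}\lesssim\exp(-b)\lesssim\gamma_t.
$$

Adding the contributions of $\mathcal B$ and its complement gives (4). ∎

## C. Error Estimate for the Algorithm

Assume the hypotheses of Theorem 4.1. If $F$ is not convex, let $x^*$ be any fixed point. By (6), $\|\Phi_i(s)\|\lesssim1+\|s\|$. Together with (3) and (4), this shows inductively that all iterates are square-integrable. Define

$$
r_t=\sum_i\big(\|s_{i,t}-\bar s_t\|+\|e_{i,t}\|\big),\qquad \tilde y_t=\bar y_t-y^*(\bar x_t),\qquad \tilde z_t=\bar z_t-z^*(\bar x_t),
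$$

and the four deterministic sequences

$$
\begin{aligned}
D_t&=\mathbb E\big[r_t^2+\|\tilde y_t\|^2+\|\tilde z_t\|^2\big],& X_t&=\mathbb E\|\bar x_t-x^*\|^2,\\
G_t&=\mathbb E\|\nabla F(\bar x_t)\|^2,& V_t&=\mathbb EF(\bar x_t)-F^*.
\end{aligned}
$$

Averaging (3) gives

$$
\bar s_{t+1}=\bar s_t-\Lambda_tu_t+\bar n_t,\qquad u_t=\frac1m\sum_i\big(\Phi_i(s_{i,t})+e_{i,t}\big). \tag{7}
$$

Each $s_{i,t}$ lies within $r_t+\|\tilde y_t\|+\|\tilde z_t\|$ of $s^*(\bar x_t)$. Lemma A.2 therefore gives

$$
\mathbb E\|z_{i,t}\|^2\lesssim1+D_t,\qquad \mathbb E\|s_{i,t}\|^2\lesssim1+X_t+D_t,\qquad \mathbb E\|u^x_t-\nabla F(\bar x_t)\|^2\lesssim D_t. \tag{8}
$$

**Lemma C.1.** *In both forms,*

$$
D_t\preceq t^{-\nu}+\gamma_t^2X_t+(\alpha_t/\beta_t)^2G_t. \tag{9}
$$

*Proof.* **Step 1: disagreement and sampling.** Let $\hat{\boldsymbol s}_t=\boldsymbol s_t-\mathbf 1\otimes\bar s_t$. Assumption 2.1 gives

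$$
\|\hat{\boldsymbol s}_{t+1}\|\le\varrho\|\hat{\boldsymbol s}_t\|+C\sum_i\Big(\gamma_t\big(1+\|s_{i,t}\|+\|e_{i,t}\|\big)+\|n_{i,t}\|\Big).
$$

By (4) and (8), $\mathbb E\|e_{i,t}\|^2\lesssim t^{-\nu}+\gamma_t^2X_t+\gamma_tD_t$. Since $\mathbb E\|n_{i,t}\|^2\lesssim t^{-\nu}$, the mean square of the sum above obeys the same bound. Lemma A.1(a), with $\rho_t=1-\varrho$, now gives

$$
\mathbb Er_t^2\preceq t^{-\nu}+\gamma_t^2X_t+\gamma_tD_t. \tag{10}
$$

**Step 2: averaging the noise.** Define $\eta_1=0$ and

$$
\eta_{t+1}=\eta_t-(\beta_t\eta_t^x,\ \beta_t\eta_t^y,\ \gamma_t\eta_t^z)+\bar n_t.
$$

The vector $\bar n_t$ is centered and independent of $\eta_t$, so

$$\mathbb E\|\eta^x_{t+1}\|^2\le(1-\beta_t)^2\,\mathbb E\|\eta^x_t\|^2+Ct^{-2\varsigma_x}.$$

Lemma A.1(a) gives $\mathbb E\|\eta^x_t\|^2\preceq t^{-2\varsigma_x}/\beta_t$. The other two blocks give $t^{-2\varsigma_y}/\beta_t$ and $t^{-2\varsigma_z}/\gamma_t$. By the definition of $\nu$, we obtain $\mathbb E\|\eta_t\|^2\preceq t^{-\nu}$.

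**Step 3: the inner variables.** We claim that

$$
u_t^y=A_t\tilde y_t+O(r_t),\qquad u_t^z=B_t\tilde z_t+O(r_t+\|\tilde y_t\|), \tag{11}
$$

where $A_t,B_t$ are symmetric with spectra in $[\mu,C]$.

For the first relation, note that $u_t^y=\nabla_yg(\bar x_t,\bar y_t)+O(r_t)$. Take $A_t$ to be the average of $\nabla^2_{yy}g(\bar x_t,\cdot)$ over the segment from $y^*(\bar x_t)$ to $\bar y_t$.

For the second, write

$$
\Phi_i^z(s_{i,t})=\nabla^2_{yy}g_i(x_{i,t},y_{i,t})\,\tilde z_t+\Phi_i^z(x_{i,t},y_{i,t},z_{i,t}-\tilde z_t).
$$

The last argument is within $r_t+\|\tilde y_t\|$ of $s^*(\bar x_t)$. Averaging over $i$ and using (6) proves the claim.

Now subtract the averaged noise, setting

$$
d_t^y=\bar y_t-\eta_t^y-y^*(\bar x_t-\eta_t^x),\qquad d_t^z=\bar z_t-\eta_t^z-z^*(\bar x_t-\eta_t^x).
$$

These differ from $\tilde y_t,\tilde z_t$ by $O(\|\eta_t\|)$. Put $R_t=r_t+\|\eta_t\|+(\alpha_t/\beta_t)\|u_t^x\|$. The noise $\bar n_t$ cancels in the increment of $\bar s_t-\eta_t$, which equals

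$$
\big(-\alpha_tu_t^x+\beta_t\eta_t^x,\ \ -\beta_t(u_t^y-\eta_t^y),\ \ -\gamma_t(u_t^z-\eta_t^z)\big).
$$

Its first block has norm at most $\beta_tR_t$. Since $y^*,z^*$ are Lipschitz and $\beta_t\lesssim\gamma_t$, (11) gives

$$
\begin{aligned}
d^y_{t+1}&=(I-\beta_tA_t)d_t^y+\beta_t\,O(R_t),\\
d^z_{t+1}&=(I-\gamma_tB_t)d_t^z+\gamma_t\,O(R_t+\|d_t^y\|).
\end{aligned}
$$

For large $t$, the two matrices have norms at most $1-\mu\beta_t$ and $1-\mu\gamma_t$. Lemma A.1(a) gives first $\mathbb E\|d_t^y\|^2\preceq\mathbb ER_t^2$ and then $\mathbb E\|d_t^z\|^2\preceq\mathbb ER_t^2$. Combining these with (8), (10) and Step 2,

$$
D_t\preceq\mathbb ER_t^2\preceq t^{-\nu}+\gamma_t^2X_t+\gamma_tD_t+(\alpha_t/\beta_t)^2(G_t+D_t).
$$

Lemma A.1(b) removes $D_t$ from the right side. ∎

## D. Proof of Theorem 4.1

Let $L$ be a Lipschitz constant of $\nabla F$. We use the standard inequality $F(x+w)\le F(x)+\langle\nabla F(x),w\rangle+\frac L2\|w\|^2$ and its consequence $\|\nabla F\|^2\le2L(F-F^*)$. They give

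$$
\begin{aligned}
\mathbb E\|x_{i,t}-x^*\|^2&\lesssim X_t+D_t,\\
\mathbb EF(x_{i,t})-F^*&\lesssim V_t+D_t,\\
\mathbb E\|\nabla F(x_{i,t})\|^2&\lesssim G_t+D_t.
\end{aligned}\tag{12}
$$

We also need the two usual one-step estimates for inexact gradient descent. In (7), the noise $\bar n_t$ is centered and independent of $(\bar x_t,u_t)$. Take $t$ so large that $2L\alpha_t\le1$. Smoothness gives

$$V_{t+1}\le V_t-\alpha_t\mathbb E\langle\nabla F(\bar x_t),u_t^x\rangle+\tfrac{\alpha_t}2\mathbb E\|u_t^x\|^2+Ct^{-2\varsigma_x}.$$

Completing the square and using (8), we get

$$
V_{t+1}\le V_t-\tfrac12\alpha_tG_t+C\big(\alpha_tD_t+t^{-2\varsigma_x}\big). \tag{13}
$$

If $F$ is convex, then $\langle\nabla F(x),x-x^*\rangle\ge F(x)-F^*$, so

$$\|x-\alpha_t\nabla F(x)-x^*\|^2\le\|x-x^*\|^2-\alpha_t(F(x)-F^*).$$

For $0<\tau\le1$, combine this with (8) and $\|a+b\|^2\le(1+\tau)\|a\|^2+(2/\tau)\|b\|^2$. This gives

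$$
X_{t+1}\le(1+\tau)X_t-\alpha_tV_t+C\big(\alpha_t^2D_t/\tau+t^{-2\varsigma_x}\big), \tag{14}
$$

with $C$ independent of $\tau$.

### D.1. Strongly Convex Objective

Use the max form. If $F$ is $\mu_F$-strongly convex, then $V_t\ge\mu_FX_t/2$. Taking $\tau=\mu_F\alpha_t/4$ in (14) gives, for large $t$,

$$
X_{t+1}\le(1-\mu_F\alpha_t/4)X_t+C\alpha_t(D_t+t^{-\nu_1}).
$$

Hence $X_t\preceq D_t+t^{-\nu_1}$ by Lemma A.1(a). Since $G_t\le L^2X_t$, (9) then gives $X_t+D_t\preceq t^{-\nu_1}+o(1)X_t$. Lemma A.1(b) yields $X_t+D_t=O(t^{-\nu_1})$, and (12) proves part (1).

### D.2. Convex Objective

Use the sum form. Multiply (13) by $t^\theta/\alpha_t$ and sum by parts. Consecutive weights differ by $O(t^{\theta-1}/\alpha_t)$ and $V_t\ge0$, so

$$
G_t\preceq\frac{V_t}{t\alpha_t}+D_t+\frac{t^{-2\varsigma_x}}{\alpha_t}.
$$

Insert this in (9) and absorb $D_t$ by Lemma A.1(b). Both $\gamma_t^2$ and $\alpha_t\beta_t^{-2}t^{-2\varsigma_x}$ are $O(t^{-\nu})$, so

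$$
D_t\preceq t^{-\nu}(1+X_t)+\frac{\alpha_t}{t\beta_t^2}V_t. \tag{15}
$$

Choose $0<\delta<\min\{\nu-2+2v_x,\ 2(v_x-v_y)\}$, and put

$$
M_T=1+\max_{t\le T}X_t+\sum_{t\le T}\alpha_t(V_t+D_t).
$$

Sum (14) with $\tau=t^{-1-\delta}$, using $2\varsigma_x>1$ and $\alpha_t\lesssim t^{1+\delta}\alpha_t^2$. Then apply (15) with $\theta=1+\delta-2v_x$:

$$
\begin{aligned}
M_T&\lesssim1+\sum_{t\le T}\big(t^{-1-\delta}X_t+t^{1+\delta}\alpha_t^2D_t\big)\\
&\lesssim1+\sum_{t\le T}\Big(\big(t^{-1-\delta}+t^{1+\delta-2v_x-\nu}\big)M_t+t^{\delta-2(v_x-v_y)}\alpha_tV_t\Big).
\end{aligned}
$$

By the choice of $\delta$, the coefficient of $M_t$ is summable and that of $\alpha_tV_t$ tends to zero. Lemma A.1(c) shows that $M_T$ is bounded. Since $\alpha_t$ decreases,

$$\frac1T\sum_{t\le T}(V_t+D_t)\le\frac{M_T}{T\alpha_T}=O(T^{-(1-v_x)}).$$

With (12), this proves part (2).

### D.3. Nonconvex Objective

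Use the sum form, and now put $M_T=1+\sum_{t\le T}\alpha_t(G_t+D_t)$. The noises $\bar n_t^x$ are orthogonal and have summable variances. Summing (7) and using Cauchy–Schwarz and (8) therefore gives

$$
X_t\lesssim1+\Big(\sum_{k<t}\alpha_k\Big)\sum_{k<t}\alpha_k\mathbb E\|u_k^x\|^2\lesssim t\alpha_tM_t.
$$

Sum (13), and then apply (9) with $\theta=-v_x$:

$$
M_T\lesssim1+\sum_{t\le T}\alpha_tD_t\lesssim1+\sum_{t\le T}\Big(\big(\alpha_tt^{-\nu}+t\alpha_t^2\gamma_t^2\big)M_t+(\alpha_t/\beta_t)^2\alpha_tG_t\Big).
$$

The coefficient of $M_t$ is summable, because $v_x+v_z>v_x+\nu>1$. Lemma A.1(c) shows that $M_T$ is bounded. Hence $\frac1T\sum_{t\le T}(G_t+D_t)=O(T^{-(1-v_x)})$, and (12) proves part (3). ∎

## E. Proof of Proposition 4.4

With the incoming messages fixed, the state of agent $i$ is a deterministic function of its samples. Let $\Delta_t^x$ be the supremum of $\|x_{i,t}-x'_{i,t}\|$ over pairs of streams that differ in one sample. Define $\Delta_t^y,\Delta_t^z$ likewise, and let $\Delta_t$ be the sum of the three.

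Assumption 2.1 gives $|1+w_{ii}|\le\frac1m+\varrho(1-\frac1m)<1$. The changed sample has weight $1/t$ in $\Phi_{i,t}$. Lemma A.2 and the assumed bounds therefore give

$$
\Delta^x_{t+1}\le|1+w_{ii}|\,\Delta_t^x+C\alpha_t(\Delta_t+1/t),
$$

and the same for the other blocks, with $\beta_t$ and $\gamma_t$. By Lemma A.1(a) in the max form, $\Delta_t^x\preceq\alpha_t(\Delta_t+1/t)$. Adding the three such relations and absorbing gives $\Delta_t\preceq1/t$. Hence $\Delta_t^x\lesssim\alpha_t/t$, $\Delta_t^y\lesssim\beta_t/t$ and $\Delta_t^z\lesssim\gamma_t/t$.

Shifting a Laplace variable of standard deviation $\sigma$ by $a$ changes its log-density by at most $\sqrt2|a|/\sigma$. Consequently, for every $T$, the privacy budget is at most

$$
C\sum_{t\ge1}\big(t^{\varsigma_{i,x}-v_x-1}+t^{\varsigma_{i,y}-v_y-1}+t^{\varsigma_{i,z}-v_z-1}\big)<\infty.\qquad∎
$$

## F. Why Bounded Variance Alone Cannot Ensure Convergence

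We prove Proposition 4.3. Each sample will carry a steep, narrow valley. A fixed distant point is unlikely to lie in it, so the variance is bounded. The iterates, however, can follow the valley of the first sample forever.

**The problem.** Take $m=2$, $w_{12}=\frac14$, $p=13$, $q=1$ and $l=y^2/2$. Let $F(x)=\sqrt{1+\|x\|^2}$. Let $\psi$ be smooth, equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. For a constant $K\ge4$ to be chosen, set

$$
h(x,y;\varphi)=F(x)-\frac K{\alpha_1}\langle x,\varphi\rangle^3\,\psi\!\left(\frac{\|x^\perp\|^2}{F(x)}\right),\qquad x^\perp=x-\langle x,\varphi\rangle\varphi.
$$

Agent 1 draws $\varphi$ uniformly from the unit sphere, and agent 2 always draws $\varphi=0$. Both agents start from the same unit vector $x_0$.

The perturbation $h-F$ is odd in $\varphi$, so $f_i=F$ and the derivatives are unbiased. Its first two derivatives are $O(F(x)^3)$ and vanish outside

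$$\mathcal T(\varphi)=\{x:\|x^\perp\|^2\le4F(x)\}.$$

For $x\neq0$ we have $\mathbb P(\sin\angle(x,\varphi)\le u)\lesssim u^{12}$ on the sphere in $\mathbb R^{13}$. Thus

$$
\mathbb P(x\in\mathcal T(\varphi))\le C_1F(x)^{-6}, \tag{16}
$$

with $C_1$ independent of $x$ and $K$. So $\nabla h$ and $\nabla^2h$ have uniformly bounded variances, and CW Assumptions 2.2 and 2.3 hold.

**An auxiliary run.** Keep agent 1's first sample $\varphi$ and replace all its later samples by $0$. Let $\mathcal A$ be the event that $\langle x_0,\varphi\rangle\ge\frac12$ and $\|\chi_{j,t}\|\le\frac12$ for all $j,t$. It has positive probability, because the Laplace tail probabilities are summable.

Put $a_t=\langle x_{1,t},\varphi\rangle$. We claim that on $\mathcal A$,

$$
a_t\ge\tfrac12K^{t-1},\qquad\langle x_{2,t},\varphi\rangle\ge0,\qquad\|x_{i,t}^\perp\|\le t\quad(i=1,2).
$$

This holds at $t=1$. If it holds at $t$, then $a_t\ge t^2/2$, so $\|x_{1,t}^\perp\|^2<3F(x_{1,t})$. Writing $j$ for the other agent, the update is therefore

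$$
x_{i,t+1}=\Big(\frac34-\frac{\alpha_t}{F(x_{i,t})}\Big)x_{i,t}+\frac14(x_{j,t}+\chi_{j,t})+1_{\{i=1\}}\frac{3K}{t^{1+v_x}}\,a_t^2\,\varphi.
$$

The first coefficient lies in $[\frac14,\frac34]$, which preserves the second and third claims. For the first claim, $a_{t+1}\ge3Ka_t^2/t^2-\frac18\ge Ka_t$.

**The true run.** The later samples $\varphi_{1,k}$, $k\ge2$, are independent of the auxiliary run and of $\mathcal A$. By (16), the conditional probability given $\mathcal A$ that an auxiliary iterate $x_{1,t}$ lies in $\mathcal T(\varphi_{1,k})$ for some $2\le k\le t$ is at most

$$C_1\sum_{t\ge2}t\,(K^{t-1}/2)^{-6}.$$

This is below $\frac12$ for large $K$. When no such pair $(k,t)$ exists, the two runs have the same $x$-iterates. Hence $\|x_{1,t}\|\to\infty$ with probability at least $\mathbb P(\mathcal A)/2$.

By Fatou's lemma, $\mathbb EF(x_{1,t})\to\infty$ and $\liminf_t\mathbb E\|\nabla F(x_{1,t})\|^2>0$. Conclusions (2) and (3) therefore fail. ∎
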